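# Conservative control-based imputation in longitudinal studies with arbitrary dropout

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dropout is common in longitudinal trials, and control-based imputation is popular largely because it is believed to understate the benefit of a drug. We ask whether any imputation has this property when nothing is assumed about why treated participants leave. Jump-to-reference (J2R) does not, and we find, for every dropout curve, the sharp bound on the standardized effect it can attribute to an inert drug. Exactly one completion of the treated group never overstates a benefit that holds in the likelihood ratio order. Its density relative to the control group is the running maximum of an index built from the propensity scores and response probabilities. We identify its average treatment effect and derive the efficient influence function. Although the estimand is defined through nested maxima, the resulting estimator is $n^{1/2}$-consistent and efficient under a margin condition when the nuisance functions converge faster than $n^{-1/4}$.

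**keywords:** Convex order, longitudinal clinical trial, missing not at random, semiparametric theory, sensitivity analysis.

## 1 Introduction

Participants in longitudinal trials often leave before the final visit. Any estimate of the treatment effect then rests on assumptions about their unobserved outcomes, and regulatory guidance asks that these assumptions be stated and challenged (ICH, 2019).

Control-based imputation (Carpenter et al., 2013) fills in the outcomes of treated dropouts from the control group. Liu et al. (2021) give a nonparametric formulation, in which a treated dropout has the outcome mean of a control participant with the same history. They derive the efficient influence function (EIF) and multiply robust estimators of the average treatment effect (ATE). We follow them in calling this scenario jump-to-reference (J2R). In Gaussian models it is the method usually called copy reference (White et al., 2020).

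Such analyses are commonly described as conservative for a superior drug (Liu et al., 2021), or as a worst case (Nordland et al., 2026). Yet Liu et al. allow dropout in the treated group to depend on unmeasured factors, and their J2R assumption is all that constrains the missing outcomes. This raises a question that, to our knowledge, has not been studied. *Is there an imputation that is conservative whatever the dropout mechanism in the treated group, and can its ATE be estimated as well as the J2R effect?* We obtain three results.

(a) J2R is always closer to the control group than imputation under missing at random (MAR), but it is conservative only when the two groups show no outcome difference. We give a sharp bound on the effect it can attribute to an inert drug.

(b) Exactly one completion of the treated group is conservative. We call it *closest-to-reference* (C2R) and give two identification formulas for its ATE.

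(c) In the absence of ties, the C2R effect is pathwise differentiable. Its EIF yields an efficient estimator that permits flexible nuisance models.

Worst-case bounds (Manski, 1989) and least favorable distributions (Huber and Strassen, 1973) are classical, and Balakrishnan et al. (2023) select a conservative coupling of counterfactuals in a similar spirit. Our main tool is the max-plus decomposition of a supermartingale (El Karoui and Meziou, 2008), which builds on Bank and El Karoui (2004) and on Whittle's (1980) treatment of the Gittins index. That decomposition and its minimality in the convex order are due to those authors. We reprove them in discrete time for completeness. The contributions here are the connection with imputation, the characterization of conservative completions, and the identification and efficiency theory. The bound in (a) refines the martingale inequality of Dubins and Schwarz (1988) by using the dropout curve.

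Section 2 treats cross-sectional studies and Section 3 longitudinal data. Section 4 gives a closed-form illustration, and Section 5 concludes. Proofs are in the supplementary materials.

## 2 Cross-sectional studies

We begin with one follow-up visit. Let $A$ be the treatment, $X$ the baseline covariates, $Y_1$ the outcome, $R_1$ the response indicator, and $H_1=(X,Y_1)$. Larger outcomes are better. Let $R_1(a)$ and $Y_1(a)$ be the potential variables under assignment to $a$. Define the propensity scores $e(X)=\mathrm P(A=1\mid X)$ and $e(H_1)=\mathrm P(A=1\mid H_1,R_1=1)$, and the response probability $\pi_1(a,X)=\mathrm P(R_1=1\mid X,A=a)$.

**Assumption 1 (Treatment ignorability and consistency).** $A\perp\{R_1(a),Y_1(a)\}\mid X$ for $a=0,1$, and $(R_1,Y_1)=\{R_1(A),Y_1(A)\}$.

**Assumption 2 (Ignorable missingness under control).** $R_1(0)\perp Y_1(0)\mid X$.

**Assumption 3 (Positivity and boundedness).** For some $\varepsilon>0$, the functions $e(X)$, $e(H_1)$ and $\pi_1(1,X)$ lie in $[\varepsilon,1-\varepsilon]$, and $\pi_1(0,X)\ge\varepsilon$. Also $|Y_1|\le B$.

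These assumptions identify the full-data law $\mathbb Q$ under control. Under treatment they identify only the observed-data law $\mathbb P_1$, which is that of the treated group standardized to the population distribution of $X$. Write $\mathrm E_0$ and $\mathrm E_1$ for expectations under $\mathbb Q$ and $\mathbb P_1$.

**Definition 1.** A *completion* is a bounded probability density $m$ with respect to $\mathbb Q$ such that some missingness mechanism, applied to data drawn from $m\,d\mathbb Q$, produces $\mathbb P_1$.

Any completion could be the true law under treatment. Its effect on an endpoint $\phi$, meaning a bounded function of the covariates and outcomes, is $\mathrm E_0\{(m-1)\phi\}$. The drug is *inert* if the true completion is $m\equiv1$.

**Definition 2.** A completion $m$ *favors* $\phi$ if $m=w(X,\phi)$ for a bounded function $w$ that is nondecreasing in its second argument. A completion $g$ is *conservative* if $\mathrm E_0(g\phi)\le \mathrm E_0(m\phi)$ for every completion $m$ and every endpoint $\phi$ that $m$ favors.

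Thus a conservative completion never overstates the effect on an endpoint that the drug improves in the likelihood ratio order. An inert drug favors both $\phi$ and $-\phi$, so a conservative completion must give it zero effect on every endpoint.

### 2.1 Two identification formulas under C2R

Let
$$Z_1=\pi_1(1,X)\,\frac{f(Y_1\mid X,R_1=1,A=1)}{f(Y_1\mid X,R_1=1,A=0)},\qquad \mu_1^0(X)=\mathrm E_0(Y_1\mid X).$$

**Theorem 1.** *Under Assumptions 1–3, a unique $c(X)>0$ solves $\mathrm E_0[\max\{c(X),Z_1\}\mid X]=1$, and $\ell=\max\{c(X),Z_1\}$ is the only conservative completion. Let $I=1\{Z_1>c(X)\}$, $b(X)=\mathrm E_0(Y_1\mid X,I=0)$ and $U=R_1IY_1+(1-R_1I)b(X)$. The ATE under $\ell$ is*
$$\tau_1^{\rm C2R}=\mathrm E\left[\frac{(1-A)R_1(\ell-1)Y_1}{\{1-e(X)\}\pi_1(0,X)}\right]=\mathrm E\left\{\frac{AU}{e(X)}-\mu_1^0(X)\right\}.$$

The J2R completion $Z_1+1-\pi_1(1,X)$ spreads the dropouts over the whole control distribution. C2R places them where treated responders are scarcest relative to controls. If $Z_1$ is nondecreasing in $Y_1$, then $\ell$ itself favors $Y_1$, so $\tau_1^{\rm C2R}$ is the sharp lower bound on the ATE among completions favoring $Y_1$.

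### 2.2 EIF

**Theorem 2.** *Under Assumptions 1–3, suppose that $\mathbb Q\{Z_1=c(X)\}=0$, and let $u(X)=\mathrm E(U\mid X,A=1)$. The EIF for $\tau_1^{\rm C2R}$ is*
$$\frac{A\{U-u(X)\}}{e(X)}+u(X)-\mu_1^0(X)+\frac{(1-A)R_1\left[c(X)(1-I)\{Y_1-b(X)\}-Y_1+\mu_1^0(X)\right]}{\{1-e(X)\}\pi_1(0,X)}-\tau_1^{\rm C2R}.$$

No term accounts for the movement of the boundary $Z_1=c(X)$, because $\ell$ is continuous across it. Theorems 1 and 2 are the case $t=1$ of Theorems 4–6 below.

## 3 Longitudinal data with monotone missingness

Suppose there are $t$ visits. Let $H_s=(X,Y_1,\dots,Y_s)$ with $H_0=X$, and let $1=R_0\ge R_1\ge\dots\ge R_t$ be the response indicators. The last attended visit is $T=\sum_{s=1}^tR_s$, and we observe $n$ independent copies of $V=(A,T,H_T)$. Define
$$e(H_s)=\mathrm P(A=1\mid H_s,R_s=1),\qquad \pi_s(a,H_{s-1})=\mathrm P(R_s=1\mid H_{s-1},R_{s-1}=1,A=a),$$
and $\bar\pi_s(a)=\prod_{k=1}^s\pi_k(a,H_{k-1})$.

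**Assumption 4 (Ignorability and consistency).** Assumption 1 holds for the whole sequence of responses and outcomes. For every $s$,
$$R_s(0)\perp\{Y_s(0),\dots,Y_t(0)\}\mid H_{s-1}(0),\,R_{s-1}(0)=1.$$

**Assumption 5 (Positivity and boundedness).** The functions $e(H_0),\dots,e(H_t)$ and all $\pi_s(1,H_{s-1})$ lie in $[\varepsilon,1-\varepsilon]$, all $\pi_s(0,H_{s-1})\ge\varepsilon$, and $|Y_t|\le B$.

Compared with Liu et al. (2021), we drop the J2R assumption, bound the outcome, and extend positivity to the last propensity score $e(H_t)$.

The law $\mathbb Q$ draws $X$ from the population and each $Y_s$ from its distribution given $(H_{s-1},R_s=1,A=0)$. The law $\mathbb P_1$ of $(T,H_T)$ is given by $\mathrm E_1(\cdot)=\mathrm E\{A\,(\cdot)/e(X)\}$. Definitions 1 and 2 apply unchanged. Put $\tau(m)=\mathrm E_0\{(m-1)Y_t\}$ and $\mu_t^0(H_s)=\mathrm E_0(Y_t\mid H_s)$. The norms $\|\cdot\|$ and $\|\cdot\|_\infty$ are those of $L_2(\mathbb Q)$ and $L_\infty(\mathbb Q)$.

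By Bayes' rule, the measure $\mathbb P_1(T\ge s,H_s\in\cdot)$ has $\mathbb Q$-density
$$Z_s=\bar\pi_s(0)\,\frac{e(H_s)}{1-e(H_s)}\,\frac{1-e(H_0)}{e(H_0)}\in(0,\varepsilon^{-2}].\tag{1}$$
This is a supermartingale, since $Z_0=1$ and $\mathrm E_0(Z_s\mid H_{s-1})=\pi_s(1,H_{s-1})Z_{s-1}$. With $Z_{t+1}=0$, the measure $\mathbb P_1(T=s,H_s\in\cdot)$ has density $a_s=Z_s-\mathrm E_0(Z_{s+1}\mid H_s)$.

### 3.1 Sharp bounds under J2R

Continuing each treated dropout with the control law, or with the treated law, gives the completions
$$m^{\rm J2R}=\sum_{s=0}^ta_s,\qquad m^{\rm MAR}=Z_t/\bar\pi_t(1).$$
They are the terminal values of the martingales in the additive and multiplicative Doob decompositions of $Z$. The effect $\tau(m^{\rm J2R})=\mathrm E_1\{\mu_t^0(H_T)\}-\mathrm E_0(Y_t)$ is the estimand $\tau_t^{\rm J2R}$ of Liu et al. (2021). Let $S_s=\mathbb P_1(T\ge s)$, and let $\sigma^2$ be the variance of $Y_t$ under $\mathbb Q$.

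**Theorem 3.** *Under Assumptions 4 and 5, the following hold.*

*(a) $\mathrm E_0h(m^{\rm J2R})\le\mathrm E_0h(m^{\rm MAR})$ for every continuous convex $h$.*

*(b) For every completion $m$, $\;|\tau_t^{\rm J2R}-\tau(m)|\le\sigma\{\|m\|_\infty(1-S_t)\}^{1/2}$.*

*(c) If the drug is inert, then*
$$|\tau_t^{\rm J2R}|\le\sigma\left\{\sum_{s=1}^tS_s\left(1-\frac{S_s}{S_{s-1}}\right)\right\}^{1/2}.$$
*The constant is the best possible for every sequence $1=S_0>S_1>\dots>S_t>0$.*

With dropout fraction $p=1-S_t$, the constant in (c) lies between $\{p(1-p)\}^{1/2}$ and $p^{1/2}$. About 30% of the treated participants dropped out of the antidepressant trial analyzed by Liu et al. (2021). At that level, the worst case is about half a standard deviation.

No such bound holds under MAR. Take $t=1$ and $X\sim\text{Bernoulli}(p)$, with $Y_1=0$ when $X=0$ and $Y_1\sim\text{Bernoulli}(\gamma)$ when $X=1$. Let an inert drug cause dropout exactly when $(X,Y_1)=(1,0)$. The MAR effect is $p(1-\gamma)$, while $\sigma\le(p\gamma)^{1/2}\to0$ as $\gamma\to0$. A small change in the response probabilities restores positivity.

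### 3.2 Two identification formulas under C2R

We define an *index* $\xi_s=\xi_s(H_s)$ backward in time. Write $\xi_s^+=\max_{k>s}\xi_k$ and $\xi_s^-=\max_{k<s}\xi_k$, where an empty maximum is zero. Let $\xi_s$ be the solution $c\ge0$ of
$$C_s(H_s,c):=\mathrm E_0\{\max(c,\xi_s^+)\mid H_s\}=Z_s.\tag{2}$$
In particular $\xi_t=Z_t$. The solution exists and is unique by Lemma S2. Put
$$\ell=\max_{0\le s\le t}\xi_s,\qquad\tau_t^{\rm C2R}=\tau(\ell).$$

**Theorem 4.** *Under Assumptions 4 and 5, the following hold.*

*(a) $\ell$ is a completion, and $\mathrm E_0h(\ell)\le\mathrm E_0h(m)$ for every completion $m$ and every continuous convex $h$.*

*(b) $\ell$ is the only conservative completion.*

*(c) J2R is conservative if and only if $m^{\rm MAR}\equiv1$, that is, the observed outcome distributions given the history agree in the two groups at every visit.*

Part (a) says that C2R minimizes the Kullback–Leibler, chi-squared, Hellinger and total variation divergences from the control group simultaneously. It also shows that $\ell\equiv1$ exactly when an inert drug could have produced the data.

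Let $J$ be the first visit in $\{0,\dots,t\}$ at which the index is largest, and let $K$ be the first such visit in $\{0,\dots,T\}$. Unlike $J$, the visit $K$ is observed for every participant. Define the *peak mean*
$$b_s=b_s(H_s)=\mathrm E_0(Y_t\mid H_s,\ \xi_s^+\le\xi_s),$$
so that $b_t=Y_t$.

**Theorem 5.** *Under Assumptions 4 and 5, the C2R effect has two representations.*

*(a) By weighting,*
$$\tau_t^{\rm C2R}=\mathrm E\left[\frac{(1-A)R_t(\ell-1)Y_t}{\{1-e(X)\}\bar\pi_t(0)}\right].$$

*(b) By imputation,*
$$\tau_t^{\rm C2R}=\mathrm E\left\{\frac{A\,b_K}{e(X)}-\mu_t^0(X)\right\}.$$

Formula (b) parallels J2R. There, a treated participant receives the mean outcome of the controls who share the history at the *last* attended visit. Here, the participant receives the mean outcome of the controls who share the history at the *highest-index* attended visit and never exceed that index afterward. This substitution is only a way of computing the mean. The completion itself preserves all observed outcomes.

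### 3.3 Estimation of the index

Since $C_s$ is nondecreasing in $c$, equation (2) gives
$$\mathrm E_0\{\max(c,\xi_s,\xi_s^+)\mid H_s\}=\max\{Z_s,C_s(H_s,c)\}.$$
Therefore
$$C_t(H_t,c)=c,\qquad C_{s-1}(H_{s-1},c)=\mathrm E\left[\max\{Z_s,C_s(H_s,c)\}\mid H_{s-1},R_s=1,A=0\right].\tag{3}$$
This leads to a sequential regression in the manner of Bang and Robins (2005).

**Step 1.** Fit the propensity scores and the control response probabilities, and form $\widehat Z_s$ from (1).

**Step 2.** Fit (3) backward for $c\in[0,\varepsilon^{-2}]$, using fits that are continuous in $c$.

**Step 3.** Let $\widehat\xi_s$ minimize $|\widehat C_s(H_s,c)-\widehat Z_s|$ over this interval.

Put $r_\xi=\max_s\|\widehat\xi_s-\xi_s\|_\infty$.

**Proposition 1.** *Under Assumptions 4 and 5, suppose that $\max_s\|\widehat Z_s-Z_s\|_\infty\le r_Z$. Suppose also that each fit in Step 2 is within $r_C$ of the conditional mean of its own pseudo-outcome, uniformly in the history and $c$. Then $r_\xi\le(4r_Z+2tr_C)/\varepsilon$.*

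### 3.4 EIF and the EIF-based estimator

Define the pseudo-outcomes and their regressions
$$U=b_K,\quad W=\ell(Y_t-b_J)-Y_t,\quad u(X)=\mathrm E(U\mid X,A=1),\quad v_s=\mathrm E_0(W\mid H_s).$$
Let $\eta$ collect the nuisance functions, and put
$$\psi(V;\eta)=\frac{A\{U-u(X)\}}{e(X)}+u(X)+v_0+\frac{1-A}{1-e(X)}\sum_{s=1}^t\frac{R_s}{\bar\pi_s(0)}(v_s-v_{s-1}).$$
Near-ties between the index and its previous maximum are measured by
$$G(x)=\sum_{s=1}^t\mathbb Q(|\xi_s-\xi_s^-|\le x).$$

**Theorem 6.** *Under Assumptions 4 and 5, suppose that $G(0)=0$. Then $\tau_t^{\rm C2R}$ is pathwise differentiable in the nonparametric model, with EIF $\varphi=\psi(V;\eta)-\tau_t^{\rm C2R}$.*

To construct an estimator, obtain $\widehat\ell$, $\widehat J$ and $\widehat K$ from $\widehat\xi$. Fit $\widehat b_s$, for example by an inverse probability weighted regression among control completers with $\widehat\xi_s^+\le\widehat\xi_s$. Form $\widehat U$ and $\widehat W$. Regress $\widehat U$ on $X$ in the treated group, and regress backward from $\widehat v_t=\widehat W$ in the control group. Using cross-fitting with a fixed number of equal folds (Chernozhukov et al., 2018), set
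$$\widehat\tau^{\rm C2R}=n^{-1}\sum_{i=1}^n\psi(V_i;\widehat\eta),$$
where $\widehat\eta$ is fitted without the fold containing $i$.

### 3.5 Rate robustness

Besides $r_\xi$, define the errors
$$r_b=\|\widehat b_J-b_J\|,\qquad r_e=\|\widehat e(X)-e(X)\|,\qquad r_\pi=\max_s\|\widehat\pi_s(0,\cdot)-\pi_s(0,\cdot)\|,$$
$$r_\mu=\|\widehat u-\mathrm E(\widehat U\mid X,A=1)\|+\max_s\|\widehat v_{s-1}-\mathrm E_0(\widehat v_s\mid H_{s-1})\|.$$
Each is computed with the fitted functions held fixed, and is maximized over the folds. Let
$$\Delta=r_\xi r_b+r_\xi G(2r_\xi)+(r_e+r_\pi)r_\mu.$$

**Theorem 7.** *Under Assumptions 4 and 5, suppose that the fitted functions are uniformly bounded, that $|\widehat b_s|\le B$, and that $\widehat e(X)$, $1-\widehat e(X)$ and $\widehat\pi_s(0,\cdot)$ are bounded away from zero. Then*
$$\widehat\tau^{\rm C2R}-\tau_t^{\rm C2R}=O_{\mathbb P}(n^{-1/2}+\Delta).$$
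*If also $G(0)=0$, the five errors are $o_{\mathbb P}(1)$, and $\Delta=o_{\mathbb P}(n^{-1/2})$, then*
$$\widehat\tau^{\rm C2R}-\tau_t^{\rm C2R}=n^{-1}\sum_{i=1}^n\varphi(V_i)+o_{\mathbb P}(n^{-1/2}).$$
*In that case the estimator attains the efficiency bound $\mathrm E(\varphi^2)$, and the sample variance of the $\psi(V_i;\widehat\eta)$ is consistent for this bound.*

**Corollary 1.** *Assume the conditions of the first part of Theorem 7.*

*(a) The estimator is consistent if $r_\xi=o_{\mathbb P}(1)$ and either $r_e+r_\pi$ or $r_\mu$ is $o_{\mathbb P}(1)$. This holds for arbitrary $\widehat b_s$ and allows ties.*

*(b) If $G(x)=O(x)$ as $x\downarrow0$, the estimator is efficient when all five errors are $o_{\mathbb P}(n^{-1/4})$.*

The margin condition in (b) holds if each $\xi_s$, $s\ge1$, has a bounded conditional density given $H_{s-1}$ under $\mathbb Q$. Similar conditions are used for optimal treatment rules (Luedtke and van der Laan, 2016).

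If $\ell\equiv1$, then $J=K=0$ and $\varphi\equiv0$, so the usual Wald interval is not justified. Bounding the estimate of $\mathrm E(\varphi^2)$ below by a fixed positive constant gives at least nominal pointwise asymptotic coverage whenever the expansion in Theorem 7 holds.

## 4 Illustration

Let $t=1$ with no covariates, and let $Y_1$ be uniform on $(-1,1)$ under control. Suppose that a fraction $\pi$ of the treated respond, with outcome density $(1+\beta y)/2$, where $0<\beta<1$. Then $\tau(m^{\rm MAR})=\beta/3$ and $\tau_1^{\rm J2R}=\pi\beta/3$.

If $\pi(1+\beta)\le1$, then $\ell\equiv1$. Otherwise $\ell=\pi\{1+\beta\max(Y_1,k)\}$, where $\pi\{1+\beta(1+k)^2/4\}=1$. Integration gives
$$\tau_1^{\rm C2R}=\tau_1^{\rm J2R}(1-\lambda)^2(1+2\lambda),\qquad\lambda=\min\left[1,\left\{\frac{1-\pi}{\pi\beta}\right\}^{1/2}\right].$$

**Table 1.** Population effects for $\beta=0.9$.

| Dropout | MAR | J2R | C2R |
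|---|---|---|---|
| 10% | 0.300 | 0.270 | 0.193 |
| 20% | 0.300 | 0.240 | 0.110 |
| 30% | 0.300 | 0.210 | 0.048 |
| 50% | 0.300 | 0.150 | 0 |

Each C2R entry is the true ATE under a completion that favors $Y_1$. At 30% dropout, J2R can therefore overstate a real benefit more than fourfold.

If this model is repeated independently over $t$ visits, then $Z_s=\prod_{k\le s}\pi(1+\beta Y_k)$. By (2), $\xi_s$ is a positive constant multiple of $Z_s$. The margin condition of Corollary 1(b) thus holds for every $t$.

## 5 Conclusion

MAR, J2R and C2R are the multiplicative, additive and max-plus decompositions of one identified supermartingale. They lie successively closer to the control group. Only the last is conservative in general, and its ATE can be estimated at the parametric rate.

The guarantee has limits. It concerns benefit in the likelihood ratio order, and C2R is unique because it protects all endpoints at once. For a single endpoint that $\ell$ does not favor, a larger lower bound may exist. The index must be estimated consistently in the supremum norm, a requirement that the J2R estimator of Liu et al. (2021) does not have. Our results are asymptotic, and we have not studied finite-sample performance. Informative dropout in the control group and intermittent missingness are left for future work.

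## References

Balakrishnan, S., Kennedy, E., and Wasserman, L. (2023). Conservative inference for counterfactuals. arXiv:2310.12757.

Bang, H. and Robins, J. M. (2005). Doubly robust estimation in missing data and causal inference models. *Biometrics* 61, 962–973.

Bank, P. and El Karoui, N. (2004). A stochastic representation theorem with applications to optimization and obstacle problems. *Annals of Probability* 32, 1030–1067.

Carpenter, J. R., Roger, J. H., and Kenward, M. G. (2013). Analysis of longitudinal trials with protocol deviation. *Journal of Biopharmaceutical Statistics* 23, 1352–1371.

Chernozhukov, V., et al. (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal* 21, C1–C68.

Dubins, L. E. and Schwarz, G. (1988). A sharp inequality for sub-martingales and stopping-times. *Astérisque* 157–158, 129–145.

El Karoui, N. and Meziou, A. (2008). Max-plus decomposition of supermartingales and convex order. *Annals of Probability* 36, 647–697.

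Huber, P. J. and Strassen, V. (1973). Minimax tests and the Neyman–Pearson lemma for capacities. *Annals of Statistics* 1, 251–263.

ICH (2019). *E9(R1) Addendum on Estimands and Sensitivity Analysis in Clinical Trials.*

Liu, S., Yang, S., Zhang, Y., and Liu, G. (2021). Multiply robust estimators in longitudinal studies with missing data under control-based imputation. arXiv:2112.06000.

Luedtke, A. R. and van der Laan, M. J. (2016). Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. *Annals of Statistics* 44, 713–742.

Manski, C. F. (1989). Anatomy of the selection problem. *Journal of Human Resources* 24, 343–360.

Nordland, A., Holst, K. K., Redek, D., Pipper, C. B., and Iversen, A. T. (2026). One-step outcome imputation: an alternative to multiple imputation. arXiv:2606.07174.

White, I. R., Joseph, R., and Best, N. (2020). A causal modelling framework for reference-based imputation and tipping point analysis in clinical trials with quantitative outcome. *Journal of Biopharmaceutical Statistics* 30, 334–350.

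Whittle, P. (1980). Multi-armed bandits and the Gittins index. *Journal of the Royal Statistical Society, Series B* 42, 143–149.

---

# Supplementary Materials

Web Appendix A proves the bounds and identification formulas. Web Appendix B derives the EIF. Web Appendix C proves the convergence rates. Relations between random variables hold almost surely.

## Web Appendix A. Proof of the bounds and identification formulas

We first give two lemmas. For a density $m$, write $F_s=\mathrm E_0(m\mid H_s)-Z_s$. Note that $Z_s=\mathrm E_0(\sum_{k\ge s}a_k\mid H_s)$.

**Lemma S1.** *A bounded probability density $m$ is a completion if and only if $F_s\ge0$ for $s=0,\dots,t$. In that case $F_0=0$. Under any joint law of $(T,H_t)$ realizing $m$, the measure $\Pr(T<s,H_s\in\cdot)$ has $\mathbb Q$-density $F_s$.*

*Proof.* Under such a joint law, $H_s$ has density $\mathrm E_0(m\mid H_s)$, and its restriction to $\{T\ge s\}$ has density $Z_s$. This proves necessity and the last claim. Since $F_0\ge0$ has mean zero, it vanishes.

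For sufficiency, put $g_t=m$. For $s=t,\dots,0$, define
$$p_s=\frac{g_sa_s}{\mathrm E_0(g_s\mid H_s)},\qquad g_{s-1}=g_s-p_s.$$
Suppose that $g_s\ge0$ and $\mathrm E_0(p_k\mid H_k)=a_k$ for $k>s$. Then $\mathrm E_0(g_s\mid H_s)=F_s+a_s\ge a_s>0$. Hence $0\le p_s\le g_s$ and $\mathrm E_0(p_s\mid H_s)=a_s$, which continues the induction. Finally, $g_{-1}\ge0$ has mean zero, so $\sum_sp_s=m$. The law $\Pr(T=s,H_t\in dh)=p_s(h)\,\mathbb Q(dh)$ realizes $m$. ∎

**Lemma S2.** *Equation (2) has a unique solution $\xi_s$, which lies in $(0,Z_s]$. Moreover,*
$$Z_s=\mathrm E_0\Big(\max_{k\ge s}\xi_k\,\Big|\,H_s\Big),\tag{S1}$$
$$|c-\xi_s|\le|C_s(H_s,c)-Z_s|/\varepsilon\quad\text{for all }c\ge0,\tag{S2}$$
*and $\mathbb Q(\xi_s^+\le\xi_s\mid H_s)\ge\varepsilon$.*

*Proof.* The case $s=t$ is immediate. Suppose (S1) holds at $s+1$. The function $C_s(H_s,\cdot)$ is continuous and convex, with
$$C_s(H_s,0)=\mathrm E_0(Z_{s+1}\mid H_s)\le(1-\varepsilon)Z_s,\qquad C_s(H_s,Z_s)\ge Z_s.$$
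A solution $\xi_s\in(0,Z_s]$ therefore exists, and (S1) follows. The chord from $0$ to $\xi_s$ has slope at least $\varepsilon Z_s/\xi_s\ge\varepsilon$. By convexity, $C_s$ lies below this line on $[0,\xi_s]$ and above it on $[\xi_s,\infty)$. This gives (S2) and uniqueness. The last claim follows from
$$\varepsilon Z_s\le C_s(H_s,\xi_s)-C_s(H_s,0)=\mathrm E_0\{(\xi_s-\xi_s^+)_+\mid H_s\}\le Z_s\,\mathbb Q(\xi_s^+\le\xi_s\mid H_s).\qquad∎$$

### A.1 Proof of Theorem 3

(a) The process $L_s=Z_s/\bar\pi_s(1)$ is a martingale with $L_t=m^{\rm MAR}$. Put $d_s=\bar\pi_s(1)-\bar\pi_{s+1}(1)$, with $\bar\pi_{t+1}(1)=0$. These weights are nonnegative and sum to one, $d_s$ is a function of $H_s$, and $a_s=d_sL_s$. Two applications of Jensen's inequality give
$$\mathrm E_0h(m^{\rm J2R})\le\sum_s\mathrm E_0\{d_sh(L_s)\}\le\sum_s\mathrm E_0\{d_sh(L_t)\}=\mathrm E_0h(m^{\rm MAR}).$$

(b) We have $\mathrm E_0(F_s\mid H_{s-1})=F_{s-1}+a_{s-1}$. Hence $m-m^{\rm J2R}=\sum_{s=1}^t(F_s-F_{s-1}-a_{s-1})$ is a sum of martingale differences, and
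$$\|m-m^{\rm J2R}\|^2=\mathrm E_0F_t^2-\sum_{s=0}^{t-1}\mathrm E_0(2F_sa_s+a_s^2).\tag{S3}$$
Also $0\le F_t\le\|m\|_\infty$ and $\mathrm E_0F_t=1-S_t$, so (S3) is at most $\|m\|_\infty(1-S_t)$. Since $m-m^{\rm J2R}$ has mean zero, the Cauchy–Schwarz inequality gives $|\tau_t^{\rm J2R}-\tau(m)|\le\sigma\|m-m^{\rm J2R}\|$.

(c) Take $m\equiv1$, so that $F_s=1-Z_s$. Because $a_s\le Z_s$, we have $a_s^2/Z_s-a_s^2=F_sa_s^2/Z_s\le F_sa_s$. By the Cauchy–Schwarz inequality,
$$\mathrm E_0(2F_sa_s+a_s^2)\ge\mathrm E_0(a_s^2/Z_s)\ge(S_s-S_{s+1})^2/S_s.$$
Substituting this and $\mathrm E_0F_t^2\le\sum_{s<t}(S_s-S_{s+1})$ into (S3) proves the bound.

For sharpness, let $\rho_s=S_s/S_{s-1}$. Take no covariates, equal allocation and no control dropout. Under control, let the outcomes $I_s$ be independent Bernoulli$(\rho_s)$ variables. Under treatment, let $\pi_s(1,\cdot)=\rho_s$, and let each observed $I_s$ be Bernoulli$(1-\gamma)$ given the past. Then
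$$Z_s=\prod_{k\le s}\left\{(1-\gamma)I_k+\frac{\gamma\rho_k}{1-\rho_k}(1-I_k)\right\}.$$
For small $\gamma>0$, Assumption 5 holds for some $\varepsilon$ and $Z_s\le1$. By Lemma S1, an inert drug produces these data.

Record $Y_s=I_s$ for $s<t$ and $Y_t=m^{\rm J2R}$. Given the past, $Y_t$ is a one-to-one function of $I_t$, so the densities are unchanged. Now $\tau_t^{\rm J2R}/\sigma=\|m^{\rm J2R}-1\|$. As $\gamma\to0$, $Z_s\to\prod_{k\le s}I_k$, while $a_s=(1-\rho_{s+1})Z_s$ for $s<t$. Thus (S3) tends to $1-S_t-\sum_{s<t}(1-\rho_{s+1})^2S_s$, which is the square of the stated constant. ∎

### A.2 Proof of Theorem 4

From now on $F_s$ refers to $m=\ell$. Since $0\le\ell-\max_{k\ge s}\xi_k\le(\xi_s^--\xi_s)_+$, identity (S1) yields
$$0\le F_s\le(\xi_s^--\xi_s)_+.\tag{S4}$$
In particular, $F_s=0$ on the *record* event $\mathcal A_s=\{\xi_s>\xi_s^-\}$, which depends only on $H_s$.

(a) By (S1), $\mathrm E_0(\ell\mid X)=1$. By (S4) and Lemma S1, $\ell$ is a completion.

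Let $m$ be any completion and $c=c(X)$ any bounded function. Let $\nu$ be the first $s$ with $\xi_s>c$, so that $\{\ell>c\}=\{\nu\le t\}$. The event $\{\nu=s\}$ depends only on $H_s$ and lies in $\mathcal A_s$. On it, $\mathrm E_0(\ell\mid H_s)=Z_s\le\mathrm E_0(m\mid H_s)$. Summing over $s$,
$$\mathrm E_0(\ell-c)_+\le\mathrm E_0\{(m-c)1(\ell>c)\}\le\mathrm E_0(m-c)_+.\tag{S5}$$
The means of $\ell$ and $m$ are equal, so (S5) for constant $c$ is the standard criterion for the convex order.

(b) Let $m=w(X,\phi)$ favor $\phi$. Fix $y$, and put $\mathcal B=\{\phi>y\}$ and $c=w(X,y)$. Then $m\ge c$ on $\mathcal B$ and $m\le c$ off $\mathcal B$. By (S5),
$$\mathrm E_0\{(\ell-c)1_{\mathcal B}\}\le\mathrm E_0(\ell-c)_+\le\mathrm E_0(m-c)_+=\mathrm E_0\{(m-c)1_{\mathcal B}\}.$$
Thus $\mathrm E_0\{(\ell-m)1(\phi>y)\}\le0$ for all $y$. Integrating over $y$ shows that $\ell$ is conservative.

Conversely, let $g$ be conservative. The completion $m=(g+\ell)/2$ favors the endpoint $\phi=m$, so
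$$0\ge\mathrm E_0\{(g-m)m\}=(\|g\|^2-\|\ell\|^2)/4.$$
Combining this with (a) and the parallelogram identity,
$$\|\ell\|^2\le\|m\|^2=\tfrac12\|g\|^2+\tfrac12\|\ell\|^2-\tfrac14\|g-\ell\|^2\le\|\ell\|^2-\tfrac14\|g-\ell\|^2.$$
Hence $g=\ell$.

(c) If J2R is conservative, then $m^{\rm J2R}=\ell$, so $F_s=\sum_{k<s}a_k\ge a_0\ge\varepsilon$ for $s\ge1$. By (S4), no record occurs after baseline. Therefore $\ell=\xi_0(X)$, and so $\ell\equiv1$. Now $Z_s=1-\sum_{k<s}a_k$ depends only on $H_{s-1}$. It follows that $Z_s=\pi_s(1,H_{s-1})Z_{s-1}$ and $m^{\rm MAR}\equiv1$.

Conversely, if $m^{\rm MAR}\equiv1$, then Theorem 3(a) and part (a), with $h(x)=(x-1)^2$, give $m^{\rm J2R}=\ell\equiv1$. ∎

### A.3 Proof of Theorem 5

Formula (a) is the inverse probability weighted form of $\mathrm E_0\{(\ell-1)Y_t\}$.

For (b), note that $\{J=s\}=\mathcal A_s\cap\{\xi_s^+\le\xi_s\}$. By the definition of $b_s$, any bounded functions $h_s(H_s)$ satisfy
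$$\mathrm E_0\{h_J(Y_t-b_J)\}=0.\tag{S6}$$
Let $\mathbb P_*$ be a joint law of $(T,H_t)$ realizing $\ell$, with expectation $\mathrm E_*$. Lemma S1 and (S4) give
$$\mathbb P_*(T<s,J=s)\le\mathrm E_0(F_s1_{\mathcal A_s})=0.$$
So under $\mathbb P_*$ nobody leaves before the index peaks, and $K=J$. Using $\ell=\xi_J$ and (S6),
$$\mathrm E_1(b_K)=\mathrm E_*(b_J)=\mathrm E_0(\xi_Jb_J)=\mathrm E_0(\ell Y_t).\qquad∎$$

## Web Appendix B. Proof of the EIF

The following lemma is the main step. Its proof uses (S4) to show that, near a tie, few participants can already have dropped out. Misplacing the peak therefore has only a second-order cost.

**Lemma S3.** *Let $\widehat\eta$ be fixed and satisfy the bounds in Theorem 7. There is a constant $M$, depending only on these bounds and on $\varepsilon$, $B$ and $t$, such that*
$$|\mathrm E\psi(V;\widehat\eta)-\tau_t^{\rm C2R}|\le M\Delta,\tag{S7}$$
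$$\left[\mathrm E\{\psi(V;\widehat\eta)-\psi(V;\eta)\}^2\right]^{1/2}\le M\{r_\xi+r_b+r_e+r_\pi+r_\mu+G(2r_\xi)^{1/2}\}.\tag{S8}$$

*Proof.* Write $r=r_\xi$ and $\mathcal N=\bigcup_{s\ge1}\{|\xi_s-\xi_s^-|\le2r\}$, so that $\mathbb Q(\mathcal N)\le G(2r)$. Outside $\mathcal N$, the sequences $\xi$ and $\widehat\xi$ have the same records after baseline. Hence $\widehat J=J$ and $\widehat K=K$ there.

*Step 1: the weighting error.* Let
$$\omega_s=\frac{\{1-e(X)\}\bar\pi_s(0)}{\{1-\widehat e(X)\}\widehat{\bar\pi}_s(0)},$$
which is a function of $H_{s-1}$. Iterated expectations and telescoping give
$$\begin{aligned}\mathrm E\psi(V;\widehat\eta)={}&\mathrm E_1\widehat U+\mathrm E_0\widehat W+\mathrm E\left[\left\{\frac{e(X)}{\widehat e(X)}-1\right\}\{\mathrm E(\widehat U\mid X,A=1)-\widehat u\}\right]\\&+\sum_{s=1}^t\mathrm E_0\left[(\omega_s-1)\{\mathrm E_0(\widehat v_s\mid H_{s-1})-\widehat v_{s-1}\}\right].\end{aligned}$$
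By the Cauchy–Schwarz inequality, the last two terms are at most $M(r_e+r_\pi)r_\mu$ in absolute value. Since $\mathrm E_*(\widehat b_{\widehat J})=\mathrm E_0(\ell\,\widehat b_{\widehat J})$, the remaining error is
$$\mathrm E_1\widehat U+\mathrm E_0\widehat W-\tau_t^{\rm C2R}=\mathrm E_*(\widehat b_{\widehat K}-\widehat b_{\widehat J})+\mathrm E_0\{(\widehat\ell-\ell)(Y_t-\widehat b_{\widehat J})\}.\tag{S9}$$

*Step 2: the first term of (S9).* We have $\widehat K=\widehat J$ unless $\widehat J>T$. For $s\ge1$, the event $\widehat J=s$ implies $\xi_s^--\xi_s\le2r$, and the latter depends only on $H_s$. By Lemma S1 and (S4),
$$\mathbb P_*(\widehat J>T)\le\sum_{s=1}^t\mathrm E_0\{F_s1(\xi_s^--\xi_s\le2r)\}\le2r\sum_{s=1}^t\mathbb Q(0<\xi_s^--\xi_s\le2r)\le2rG(2r).$$
The first term is therefore at most $4BrG(2r)$ in absolute value.

*Step 3: the second term of (S9).* Outside $\mathcal N$, its integrand equals $(\widehat\xi_J-\xi_J)(Y_t-\widehat b_J)$. Both expressions are bounded by $2Br$ in absolute value, so their means differ by at most $4BrG(2r)$. By (S6),
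$$\left|\mathrm E_0\{(\widehat\xi_J-\xi_J)(Y_t-\widehat b_J)\}\right|=\left|\mathrm E_0\{(\widehat\xi_J-\xi_J)(b_J-\widehat b_J)\}\right|\le r\,r_b.$$
Steps 1–3 prove (S7).

*Step 4: continuity.* Under $\mathbb P_*$ we have $\widehat K=K=J$ outside $\mathcal N$. Since $\ell\le\varepsilon^{-2}$,
$$\mathrm E_1(\widehat U-U)^2\le\varepsilon^{-2}\{r_b^2+4B^2G(2r)\}.$$
Likewise $\|\widehat W-W\|\le M\{r+r_b+G(2r)^{1/2}\}$. Conditional expectation is a contraction, so
$$\|\widehat u-u\|\le r_\mu+\{\mathrm E_1(\widehat U-U)^2\}^{1/2},\qquad\|\widehat v_{s-1}-v_{s-1}\|\le r_\mu+\|\widehat v_s-v_s\|.$$
All factors in $\psi$ are bounded, and (S8) follows by the triangle inequality. ∎

### B.1 Proof of Theorem 6

Let $d\mathbb P_\theta=(1+\theta\zeta)\,d\mathbb P$, where $\mathbb P$ is the law of $V$ and $\zeta(V)$ is bounded with mean zero. Let $\eta_\theta$ and $\tau_\theta$ be the corresponding nuisance functions and C2R effect. Every conditional law of the observed data changes by a density factor $1+O(\theta)$, uniformly. Thus Assumption 5 holds with $\varepsilon/2$ for small $\theta$. We apply Lemma S3 at $\mathbb P$ with $\widehat\eta=\eta_\theta$.

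The errors $r_e$, $r_\pi$, $r_\mu$ and $\|Z_{s,\theta}-Z_s\|_\infty$ are $O(\theta)$. For $c\le4\varepsilon^{-2}$,
$$|C_{s,\theta}(H_s,c)-C_s(H_s,c)|\le O(\theta)+\max_{k>s}\|\xi_{k,\theta}-\xi_k\|_\infty.$$
Taking $c=\xi_{s,\theta}$ in (S2) and using backward induction gives $r_\xi=O(\theta)$.

Next, $b_s$ and $b_{s,\theta}$ are ratios of conditional expectations whose denominators are at least $\varepsilon/2$, by Lemma S2. Their conditioning events differ only where $|\xi_s^+-\xi_s|\le2r_\xi$. Hence
$$|b_{s,\theta}-b_s|\le O(\theta)+M\,\mathbb Q(|\xi_s^+-\xi_s|\le2r_\xi\mid H_s).$$
On $\mathcal A_s$, the equality $\xi_s^+=\xi_s$ forces $\xi_k=\xi_k^-$ for some $k>s$. This is a null event because $G(0)=0$. The right side therefore tends to zero on $\mathcal A_s\supset\{J=s\}$, and $r_b\to0$ by dominated convergence. Also $G(2r_\xi)\to G(0)=0$. Consequently $\Delta=o(\theta)$.

By (S7) applied at $\mathbb P_\theta$ with its own nuisance functions, $\tau_\theta=\mathrm E_\theta\psi(V;\eta_\theta)$. Therefore, by (S7) and (S8) at $\mathbb P$,
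$$\tau_\theta-\tau_0=\theta\,\mathrm E\{\zeta\,\psi(V;\eta_\theta)\}+\{\mathrm E\psi(V;\eta_\theta)-\tau_0\}=\theta\,\mathrm E(\zeta\varphi)+o(\theta).$$
The function $\varphi$ is bounded with mean zero, and bounded scores are dense among mean-zero square-integrable functions. Hence $\varphi$ is the EIF. ∎

## Web Appendix C. Proof of the convergence rates

### C.1 Proof of Proposition 1

Let $\epsilon_s$ be the uniform error of $\widehat C_s$. By (3), $\epsilon_t=0$ and $\epsilon_{s-1}\le r_C+\max(r_Z,\epsilon_s)$, so $\epsilon_s\le r_Z+tr_C$. The functions $\widehat C_s-\widehat Z_s$ and $C_s-Z_s$ thus differ by at most $d=2r_Z+tr_C$. Since $\xi_s\in[0,\varepsilon^{-2}]$, the choice of $\widehat\xi_s$ gives
$$|C_s(H_s,\widehat\xi_s)-Z_s|\le d+|\widehat C_s(H_s,\xi_s)-\widehat Z_s|\le2d.$$
The result follows from (S2). ∎

### C.2 Proof of Theorem 7 and Corollary 1

Fix a fold, let $\mathbb P_n$ be its empirical average, and condition on the other folds. Then
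$$\mathbb P_n\psi(\widehat\eta)-\tau_t^{\rm C2R}=\mathbb P_n\varphi+(\mathbb P_n-\mathbb P)\{\psi(\widehat\eta)-\psi(\eta)\}+\{\mathbb P\psi(\widehat\eta)-\tau_t^{\rm C2R}\}.$$
The first two terms are $O_{\mathbb P}(n^{-1/2})$ by boundedness and Chebyshev's inequality. The third is at most $M\Delta$ in absolute value by (S7). Under the additional conditions, the right side of (S8) is $o_{\mathbb P}(1)$, so the second term is $o_{\mathbb P}(n^{-1/2})$. Averaging over the folds proves both expansions. Consistency of the sample variance follows from (S8), boundedness and the law of large numbers.

For Corollary 1(a), $G\le t$ and all the errors are bounded, so $\Delta=o_{\mathbb P}(1)$. For (b), $G(0)=0$, and each of the three terms in $\Delta$ is $o_{\mathbb P}(n^{-1/2})$. ∎
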